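# Addition Laws and Exact Formulations of Decomposable Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposable submodular functions are sums of potentials $\phi(w(A))$, where $\phi$ is concave and $w$ is a nonnegative weight vector. We determine when such a potential can be written exactly as a graph cut, a linear program, or a semidefinite program of polynomial size. For every analytic, strongly concave $\phi$, the answer depends only on the identities satisfied by the values of $\phi$ at the subset sums $t+\sum_{j\in B}x_j$. Small graph cuts exist if and only if there is a *linear* identity, small linear programs if and only if there is a *multilinear* one, and small semidefinite programs if and only if there is an *algebraic* one. Without the identity, almost every weight vector requires exponential size. For powers $t^\alpha$, the three conditions are $\alpha\in\mathbb N$, $\alpha\in\mathbb Z$ and $\alpha\in\mathbb Q$.

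## 1 Introduction

Much of discrete optimization consists of rewriting a problem so that a standard solver can accept it. For submodular functions the usual targets are minimum cuts, linear programs and semidefinite programs. An exact formulation can be combined with other terms and with side constraints, so it remains useful even where a dedicated minimization algorithm exists.

Stobbe and Krause [20] introduced decomposable submodular functions and placed them between graph cuts and general submodular functions. Their building block is the threshold potential $\min(y,w(A))$, which is a graph cut with one extra node (cf. [16]). A smooth $\phi$, however, is an integral of thresholds, and with unequal weights the resulting graph can have exponential size [14]. Later work gives approximating graphs [14, 23], or minimizes through a sequence of flow problems [2]. This leaves open which potentials have one small exact formulation.

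Several linear programs of this kind were found separately. For equal weights, sorting networks handle every $\phi$ [9]. For arbitrary weights, formulations of size $O(n^2)$ are known for $-t^2$ in scheduling [17], for $-t/(1-t)$ in multiclass queueing [4], and for $1-e^{-t}$ in auction design [1]. We know of no earlier criterion that explains these cases or says which others exist.

In this paper we give such a criterion for all three targets. The three functions above have *addition laws*, and we show that having a law of the appropriate type is both necessary and sufficient. The size of the best formulation is therefore either polynomial or exponential. Most of the work goes into sufficiency, where an arbitrary polynomial identity, with no sign structure, must be turned into a convex program.

## 2 Background on Formulations of Submodular Functions

Let $E=\{1,\dots,n\}$. We write $v(A)=\sum_{i\in A}v_i$ and $A+j=A\cup\{j\}$. A submodular function $f$ with $f(\emptyset)=0$ has the base polytope
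$$B_f=\{v\in\mathbb R^n: v(E)=f(E),\ v(A)\le f(A)\text{ for all }A\subseteq E\}.$$
We use the following facts of Edmonds [5]. We have $f(A)=\max_{v\in B_f}v(A)$ and $\min_Af(A)=\max_{v\in B_f}\sum_i\min(v_i,0)$. Adding functions adds their base polytopes. Finally, if $\sigma_{<j}$ is the set of elements preceding $j$ in an ordering $\sigma$, then the vertices of $B_f$ are the vectors with coordinates $f(\sigma_{<j}+j)-f(\sigma_{<j})$.

We consider three kinds of formulation, all with real coefficients.

* A *graph cut* of size $s$ is a directed network with $s$ arcs, whose nodes include $E$, a source and a sink. Up to an additive constant, $f(A)$ must be the least capacity of a cut whose source side meets $E$ in $A$.
* A *linear program* of size $s$ expresses $B_f$ as an affine image of an affine slice of $\mathbb R^s_+$.
* A *semidefinite program* of size $s$ does the same with the cone of $s\times s$ positive semidefinite matrices.

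Not every submodular function is a graph cut of any size [25].

For any set function $F$, define the *slack matrix*
$$S_F(A,\sigma)=F(A)-F(\emptyset)-\sum_{j\in A}\big(F(\sigma_{<j}+j)-F(\sigma_{<j})\big).$$
Suppose $S_f(A,\sigma)=\langle a_A,b_\sigma\rangle$, with all factors in one of the two cones above. Then $B_f$ consists of the $v$ with $v(E)=f(E)$ for which some $b$ in the cone satisfies $f(A)-v(A)=\langle a_A,b\rangle$ for all $A$. So a nonnegative or semidefinite factorization gives a formulation of the same size [24, 6, 10].

All products of matrices below are entrywise. Factorization size is subadditive under sums and submultiplicative under products. The square of a matrix of rank $r$ has a semidefinite factorization of size $r$. We write $M\preceq_+M'$ if $M'-M$ has a nonnegative factorization of size $n^{O(1)}$, and $M\preceq M'$ if it has a semidefinite one of size $n^{O(1)}$. Implied constants depend only on $\phi$.

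Rothvoß [19] showed by counting that some matroid polytopes need linear programs of size about $2^{n/2}$, and explicit matroids with nearly exponential bounds appear in [26]. Transcendence degree gives lower bounds for generic polytopes [7, 11]. The polytopes studied here are far from generic, since they depend on only $n$ weights. Our lower bounds combine the method of [7, 11] with the annihilating polynomials of algebraic complexity theory [12, 3].

## 3 The Formulation Problem for Concave Potentials

Let $\phi$ be real analytic on an open interval $\Omega\supset[0,1]$, with $\phi(0)=0$ and $\phi''<0$ on $[0,1]$. We study the potentials
$$f(A)=\phi(w(A)),\qquad w_i>0,\quad w(E)\le1. \tag{1}$$

A *cube* of order $k$ is a pair $(t,x)\in\mathbb R\times\mathbb R^k$ whose *vertices* $t+x(B)$, for $B\subseteq\{1,\dots,k\}$, all lie in $\Omega$. The cubes form a convex open set. An *algebraic law* for $\phi$ is a nonzero real polynomial $H$ in variables $y_B$, for some $k$, such that
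$$H\big((\phi(t+x(B)))_B\big)=0\quad\text{for every cube }(t,x)\text{ of order }k.$$
The law is *multilinear* if $H$ has degree at most one in each variable, and *linear* if $H$ has total degree one.

**Theorem 1** *For each row of the table, the following holds. If $\phi$ has a law of the stated type, then every potential (1) has a formulation of size $n^{O(1)}$. Otherwise, for every $n$ and almost every $w$, every formulation has at least the stated size.*

| Formulation | Law | Size without the law |
|---|---|---|
| Graph cut | linear | $2^{n-1}-1$ |
| Linear program | multilinear | $\Omega(2^{n/2}/\sqrt n)$ |
| Semidefinite program | algebraic | $\Omega(2^{n/4})$ |

The first two lower bounds are tight up to polynomial factors (Appendix C). Formulation sizes add, so the upper bounds extend to decomposable functions with polynomially many terms, drawn from a fixed finite list of such $\phi$.

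**Examples.** Laws are preserved by affine changes of the argument and the value. Each function below may therefore be taken on any compact interval where it is analytic with nonvanishing second derivative, with the sign that makes it concave. The claims are verified in Appendix A.

Only polynomials have linear laws. The noisy-or potential $1-e^{-t}$ thus needs exponentially large graphs. It does have the multilinear law $(1-y_\emptyset)(1-y_{12})=(1-y_1)(1-y_2)$.

Every rational expression in $t$, exponentials of polynomials and elliptic functions has a multilinear law. This covers the three cases in Section 1. It also gives polynomial-size linear programs for $\tanh t$, $\sin t$, $e^{-t^2}$ and $(1-e^{-t})/t$.

Every algebraic function has small semidefinite programs, and it has small linear programs exactly when it is rational. For $t^\alpha$ with $t>0$ and $\alpha\neq0,1$, the three rows become $\alpha\in\mathbb N$, $\alpha\in\mathbb Z$ and $\alpha\in\mathbb Q$.

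The functions $\log t$, $t\log t$, $\arctan t$ and $\log(1+e^t)$ have no law at all. The capacity region of the $n$-user Gaussian multiple-access channel has the base polytope of $\frac12\log(1+w(A))$ as a face [22]. For almost all transmit powers $w$, it therefore has no semidefinite description of subexponential size.

## 4 Formulations for Rational Potentials

We first develop a way to factor slack matrices, and apply it to rational $\phi$. Graph cuts for polynomial $\phi$ need only a sampling argument, given in Appendix C.

### 4.1 The Slack as a Sum over Inversions

Consider matrices $M(A,P)$ whose rows and columns are both indexed by sets. Two examples are
$$\Delta F(A,P)=F(A)-F(P),\qquad \delta_i(A,P)=\mathbf 1[i\in A]-\mathbf 1[i\in P].$$
We measure such matrices in the submultiplicative norm
$$\|M\|=\max_{A,P}|M(A,P)|+\max_{A,P,j}\frac{|M(A,P+j)-M(A,P)|}{w_j}.$$
We convert them to matrices with columns indexed by orderings:
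$$\partial_jM(A,\sigma)=\frac{M(A,\sigma_{<j}+j)-M(A,\sigma_{<j})}{w_j},\qquad \Lambda M(A,\sigma)=M(A,\emptyset)+\sum_{j\in A}w_j\,\partial_jM(A,\sigma).$$
Both operators act on each row separately, and $\Lambda\Delta F=S_F$. If $M$ has rank $r$, then $\partial_jM$ has rank at most $r$, and $\Lambda M$ has rank at most $(n+1)r$. The entries of both are bounded by $\|M\|$.

Let $N_{ij}(A,\sigma)=1$ if exactly one of $i,j$ is in $A$ and that one comes later in $\sigma$, and let it be $0$ otherwise. This matrix has nonnegative rank at most two. We call sums of the shapes
$$Y=\sum_iw_i\delta_iK_i,\qquad X=\sum_{i\ne j}w_iw_jN_{ij}X_{ij}$$
*difference forms* and *inversion forms*. A form has *width* $r$ if its coefficients $K_i$ or $X_{ij}$ have rank at most $r$. It has *height* $h$ if all $\|K_i\|\le h$, respectively all $|X_{ij}|\le h$. We set $I=\sum_{i\ne j}w_iw_jN_{ij}$.

**Lemma 1** *(a) We have $\Lambda\big(\sum_iw_i\delta_iK_i\big)=-\sum_{i\ne j}w_iw_jN_{ij}\,\partial_jK_i$. So $\Lambda$ maps a difference form to an inversion form of the same width and height.*

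*(b) For every set function $R$, the matrix $\Lambda(M\,\Delta R)-(\Lambda M)\,S_R$ is an inversion form of width $\operatorname{rank}M$ and height $\|M\|\,\|\Delta R\|$.*

The proof is a summation by parts (Appendix B). The next lemma shows that a multiple of $I$ absorbs any inversion form of small width and height.

**Lemma 2** *If $M$ has rank at most $r$ and entries in $[-h,h]$, then $rh\pm M$ has nonnegative rank at most $2r$. Hence, for an inversion form $X$ of width $r$ and height $h$, the matrix $rhI\pm X$ has nonnegative rank at most $4n^2r$.*

To see this, choose a basis of rows of maximum volume. By Cramer's rule, $M=\sum_{l\le r}\alpha_l\beta_l$ with row factors $|\alpha_l|\le1$ and column factors $|\beta_l|\le h$. Then use
$$h+\alpha\beta=\tfrac12(1+\alpha)(h+\beta)+\tfrac12(1-\alpha)(h-\beta).$$

### 4.2 Linear Programs of Quadratic Size

Let $F(A)=\psi(w(A))$, and write $\psi[\,\cdot\,]$ for divided differences. Then $\Delta F$ is a difference form with every $K_i=\psi[w(A),w(P)]$. Lemma 1 gives
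$$S_F=-\sum_{i\ne j}w_iw_jN_{ij}\;\psi\big[w(A),\,w(\sigma_{<j}),\,w(\sigma_{<j}+j)\big]. \tag{2}$$
In particular, $\psi=-t^2$ has slack matrix $I$.

Now let $\psi=\psi_1/\psi_2$, where both polynomials have degree at most $D$ and $\psi_2$ has no zero in $[0,1]$. Assume $\psi''\le-\kappa<0$ on $[0,1]$. The kernel $M(a;t,t')=-\psi[a,t,t']$ is at least $\kappa/2$, and its derivative in $a$ is bounded by $\max|\psi'''|/6$. As a function of $a$, it is a polynomial of degree less than $D$ divided by $\psi_2(a)$. So it has rank at most $D$.

Cut $[0,1]$ into $O(D)$ intervals, on each of which $M$ varies by at most $\kappa/(2D)$ with $a$. On an interval containing $a_0$, write
$$M(a;\cdot)=\big(M(a_0;\cdot)-\kappa/2\big)+\big(\kappa/2+M(a;\cdot)-M(a_0;\cdot)\big).$$
The first term is nonnegative of rank at most one. The second has nonnegative rank at most $2D$ by Lemma 2. Substituting in (2), we obtain:

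**Lemma 3** *For such $\psi$, the matrix $S_F$ has nonnegative rank $O(n^2D^2)$. The constant depends only on an upper bound for $\max|\psi'''|/\kappa$.*

A fixed rational $\phi$ thus has linear programs of size $O(n^2)$.

By Bernstein's theorem, an analytic function on a compact interval is approximated by polynomials of degree $D$ with error $\exp(-\Omega(D))$, together with any fixed number of derivatives [21, Chs. 8 and 21]. So every potential (1) is within $\epsilon$ of one with a linear program of size $O(n^2\log^2(1/\epsilon))$. The distinctions in Theorem 1 concern whether this error can be removed.

## 5 Extension to General Addition Laws

In this section $\phi$ has a multilinear or an algebraic law. We may assume $n$ is large, by Appendix C. We call an inversion form *negligible* if it has width $n^{O(1)}$ and height $\exp(-\Omega(n^2))$.

Fix $\eta>0$ with $[-2\eta,1+2\eta]\subset\Omega$, and put $J=[-\eta,1+\eta]$ and $D=n^2$. Let $p$ be a polynomial of degree $D$ such that $\rho=\phi-p$ and its first three derivatives are $\exp(-\Omega(D))$ on $J$. Set $R(A)=\rho(w(A))$. Choose $\kappa>0$ with $\phi''\le-4\kappa$ on $[0,1]$. Lemma 3, applied to $p+\kappa t^2$, gives
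$$S_f\succeq_+\kappa I+S_R.$$

By Lemma 2, $\kappa I+X\succeq_+0$ for every negligible $X$. It therefore suffices to split the rows into $n^{O(1)}$ classes, and to find a negligible $X$ for each class such that
$$S_R=X\ \text{ (multilinear law)},\qquad S_R\succeq X\ \text{ (algebraic law)}. \tag{3}$$

That small formulas make small perturbations cheap in nonnegative rank is an idea of Hrubeš [13], related to the games of Karchmer and Wigderson [15]. Here $R$ is small only through cancellation between $\phi$ and $p$. The law also determines $\phi$ only implicitly, and it may be singular. We deal with the singularities first.

### 5.1 Grouping the Rows by Scale

For a law $H$, let $V(t,x)$ be the value of $\partial H/\partial y_\emptyset$ at $y_B=\phi(t+x(B))$. Shifting the cube keeps $V$ away from zero, except near finitely many values of $t$.

**Lemma 4** *There are a law $H$ of the given type and of some order $k$, a finite set $Z\subset J$ containing $0$, finite sets $\mathcal U^\pm\subset\pm(0,\eta/k)^k$, and constants $c>0$, $g\ge0$ with the following property. If all vertices of $(t,x)$ lie in $J$, then each of $\mathcal U^+$ and $\mathcal U^-$ contains a $u$ such that*
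$$|V(t,x+u)|\ge c\operatorname{dist}(t,Z)^g,\qquad \operatorname{dist}\big(t+(x+u)(B),Z\big)\ge c\quad\text{for all }B\ne\emptyset.$$

A sum $w(A)$ can be arbitrarily close to $Z$. On such rows we replace $w$ by correspondingly small weights, in the spirit of [8, 18].

**Lemma 5** *The subsets of $E$ can be split into $O(n^2\log n)$ classes. Each class has a number $d\in[0,1)$ and a function $\ell(A)=c_0+w'(A)$ from $2^E$ to $[0,1]$, with $0\le w'\le w$ and $w'(E)\le4n\cdot n!\,d$. Every $A$ in the class satisfies $\ell(A)=w(A)$ and $\operatorname{dist}(w(A),Z)\ge d$.*

These lemmas are proved in Appendices D and E. From now on the rows are restricted to one class. On these rows $\ell(P)-w(P)=\sum_i(w_i-w_i')\delta_i$, so
$$\Delta R=\Delta(\rho\circ\ell)+\sum_i(w_i-w_i')\,\delta_i\,\rho[\ell(P),w(P)]. \tag{4}$$
The last sum is a difference form of width one and height $\exp(-\Omega(D))$. If $w'=0$, this already proves (3). Otherwise $d>0$, and we put $\lambda=w'(E)$ and $\Theta=d^{-g}\ge1$.

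On every subinterval of $J$ of length at most $\lambda$, some polynomial of degree at most $D$ approximates $\phi,\phi',\phi''$ within $\lambda^{3g}\exp(-\Omega(D))$. Indeed, take a Taylor polynomial if $\lambda$ is below a suitable constant, and take $p$ otherwise. Since $\lambda\le n^{O(n)}d$, this error is at most
$$\varepsilon=\Theta^{-3}\exp(-\Omega(n^2)). \tag{5}$$

### 5.2 Unfolding the Law

We build a tree. Each node $\nu$ has a set $E_\nu\subseteq E$, a function $\ell_\nu(A)=c_\nu+w'(A\cap E_\nu)$, and an interval $J_\nu=[c_\nu,c_\nu+w'(E_\nu)]\subseteq J$. The root, denoted $0$, has $E_0=E$ and $\ell_0=\ell$.

A node with $|E_\nu|<k$ is a leaf. Otherwise, split $E_\nu$ into $k$ parts of nearly equal cardinality, and let $z_j(A)$ be the $w'$-weight of $A$ in part $j$. Use $\mathcal U^+$ if $\max J_\nu\le1$, and $\mathcal U^-$ otherwise. For each $u$ in this set and each $B\neq\emptyset$, create a child $\mu=(u,B)$ by deleting the parts in $B$ and setting
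$$\ell_\mu=\ell_\nu+\sum_{j\in B}(u_j-z_j).$$
Since $J_\nu$ has length at most one, the choice of sign keeps $J_\mu$ inside $J$. Also $|E_\mu|\le(1-\frac1{2k})|E_\nu|$. The tree thus has bounded branching, depth $O(\log n)$ and $n^{O(1)}$ nodes.

Let $p_\nu$ be an approximant on $J_\nu$ as in (5), and let $R_\nu=(\phi-p_\nu)\circ\ell_\nu$. Every row of the class is *good* for the root. A row $A$ is good for another node $\nu$ if $\operatorname{dist}(\ell_\nu(A),Z)\ge c$. Let $G_\nu$ equal $\Delta R_\nu$ on good rows and zero on the others, and set $S_\nu=\Lambda G_\nu$.

We have $\Delta(\rho\circ\ell)-G_0=\sum_iw_i'\delta_i\,(p_0-p)[\ell(A),\ell(P)]$, a difference form of width $D$ and height $\exp(-\Omega(D))$. Together with (4), this shows that $S_R-S_0$ is negligible. So it is enough to prove (3) for $S_0$.

Put $\Theta_0=\Theta$, and $\Theta_\nu=1$ at all other nodes. Subtracting the law at $P$ from the law at $A$ gives the following recursion (Appendix F).

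**Lemma 6** *At every node,*
$$G_\nu=Y_\nu+W_\nu G_\nu^2+\sum_{\mu\text{ child of }\nu}U_\mu G_\mu. \tag{6}$$
*Here $Y_\nu$ is a difference form of width $O(D^k)$ and height $O(\Theta_\nu\varepsilon)$. The matrices $W_\nu$ and $U_\mu$ have rank $O(1)$ and norm $O(\Theta_\nu)$. If $H$ is multilinear, then $W_\nu=0$.*

Let $M_\nu$ be the product of the $U_\mu$ along the path from the root to $\nu$, with $M_0=1$. The path has length $O(\log n)$, so $M_\nu$ has rank $n^{O(1)}$ and $\Theta_\nu\|M_\nu\|\le\Theta n^{O(1)}$. Multiply (6) by $M_\nu$ and sum over the tree. The sum telescopes to
$$G_0=\sum_\nu M_\nu Y_\nu+\sum_\nu M_\nu W_\nu G_\nu^2. \tag{7}$$
The first sum is a difference form of width $n^{O(1)}$ and height $\Theta\varepsilon n^{O(1)}$. Its image under $\Lambda$ is negligible by (5). For a multilinear law the second sum is zero, which proves the upper bound for linear programs.

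### 5.3 Absorbing the Quadratic Terms

For an algebraic law, apply $\Lambda$ to (7) and use Lemma 1(b) twice on each quadratic term. Each $S_\nu$ has rank at most $n+1$ and entries $O(\varepsilon)$, so multiplying a negligible form by $S_\nu$ keeps it negligible. We obtain
$$S_0=X+\sum_\nu\Lambda(M_\nu W_\nu)\,S_\nu^2$$
with $X$ negligible. Lemma 2 gives $\Lambda(M_\nu W_\nu)\succeq_+-\Theta n^{O(1)}$, and hence
$$S_0\succeq X-\Theta n^{O(1)}\sum_\nu S_\nu^2. \tag{8}$$

It remains to bound the squares. Applying $\Lambda$ and Lemma 1 to (6) gives
$$S_\nu=X_\nu+\Lambda(W_\nu G_\nu)\,S_\nu+\sum_\mu(\Lambda U_\mu)\,S_\mu,$$
where $X_\nu$ is an inversion form of width $n^{O(1)}$ and height $O(\Theta\varepsilon)$. The right side has $q=O(1)$ terms $T_1,\dots,T_q$, each of rank $n^{O(1)}$. Since $q\sum_l T_l^2-(\sum_l T_l)^2=\sum_{l<m}(T_l-T_m)^2$, we have $S_\nu^2\preceq q\sum_lT_l^2$.

Multiplying the two factorizations in Lemma 2 shows that $M^2\preceq_+(rh)^2$ whenever $r=n^{O(1)}$. Therefore $(\Lambda U_\mu)^2\preceq_+O(n^2\Theta_\nu^2)$. The entries of $\Lambda(W_\nu G_\nu)$ are $O(\Theta\varepsilon)$, so for large $n$ we also have $\Lambda(W_\nu G_\nu)^2\preceq_+1/(2q)$. Moving the resulting term $\frac12S_\nu^2$ to the left gives
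$$S_\nu^2\preceq O(1)\,X_\nu^2+O(n^2\Theta_\nu^2)\sum_{\mu\text{ child of }\nu}S_\mu^2.$$

Substitute these inequalities into one another, from the leaves upward. The result is a nonnegative combination of $n^{O(1)}$ inequalities, so the factorization size stays polynomial:
$$\sum_\nu S_\nu^2\preceq\Theta^2n^{O(\log n)}\sum_\nu X_\nu^2.$$
Each $X_\nu$ has rank $n^{O(1)}$ and entries $O(\Theta\varepsilon)$. So $X_\nu^2$ is an inversion form of width $n^{O(1)}$ and height $O(\Theta^2\varepsilon^2)=O(\varepsilon)$. In (8) it is multiplied by $\Theta^3n^{O(\log n)}$, and the product is negligible by (5). This proves (3), and with it the upper bound for semidefinite programs.

## 6 Lower Bounds

We need one counting fact.

**Lemma 7** *Let $a_l,b_l$, for $l=1,\dots,N$, be polynomials of degree at most $m$ in $v$ variables over a field. If $2^N>(Nm+1)^v$, then some nonzero multilinear polynomial over that field vanishes at $(a_l/b_l)_l$ wherever all $b_l$ are nonzero.*

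Indeed, the $2^N$ products $\prod_{l\in L}a_l\prod_{l\notin L}b_l$ lie in a space of dimension at most $(Nm+1)^v$. Take a linear dependence among them and divide by $\prod_lb_l$.

Let $N=2^{n-1}$. The $N$ numbers $f(A)$ with $1\in A$ are the values of $\phi$ at the vertices of the cube $(w_1;w_2,\dots,w_n)$. Suppose $\phi$ has no law of a given type. Then each nonzero polynomial of that type, evaluated at these numbers, is a nonzero analytic function of $w$. Its zero set has measure zero. So for almost every $w$, the $N$ numbers satisfy no relation of that type with rational coefficients. Fix such a $w$ and a formulation of size $s$.

**Graph cuts.** Every $f(A)$ is a constant plus a sum of capacities. The $N$ numbers are linearly independent over $\mathbb Q$, so $s+1\ge N$.

**Linear programs.** Write $B_f=\{Cz+c':Mz=b,\ z\ge0\}$, using ordinary matrix products, where $M$ has full row rank. These data have $v\le(s+n)(s+1)$ entries. Each $f(A)$ is attained at a basic feasible solution. By Cramer's rule, it is a ratio of integer polynomials of degree at most $s+1$ in the data, with nonzero denominator. Lemma 7 forces
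$$N\le(s+n)(s+1)\log_2\big(N(s+1)+1\big),$$
so $s=\Omega(2^{n/2}/\sqrt n)$.

**Semidefinite programs.** The slice and the affine map are specified by $v=O(s^4+ns^2)$ real numbers. Each $f(A)$ is first-order definable from them. By the Tarski–Seidenberg theorem, it is algebraic over the field they generate. The $N$ numbers are algebraically independent, so $v\ge N$ and $s=\Omega(2^{n/4})$.

This completes the proof of Theorem 1. The lower bounds use only that $\phi$ is concave on $[0,1]$ and analytic on $(0,1)$.

## 7 Conclusion

For analytic, strongly concave potentials, graph cuts, linear programs and semidefinite programs correspond to linear, multilinear and algebraic addition laws. A single identity of fixed order gives polynomial size for all $n$ and all weights, and its absence gives exponential size for almost all weights. The theorem concerns exact formulations with real coefficients, and we make no claim about their bit length. We also do not know whether the upper bounds persist when $\phi''$ has zeros or $\phi$ is singular at an endpoint.

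## A Which Functions Have Laws

**Linear laws.** A polynomial of degree less than $k$ satisfies $\sum_B(-1)^{|B|}\phi(t+x(B))=0$. Conversely, given a linear law, take an inclusion-maximal $B$ whose variable occurs. Differentiate once in $t$ and once in each $x_j$ with $j\in B$. Only the term of $B$ survives, so $\phi^{(|B|+1)}=0$.

**Multilinear and algebraic laws.** Let $\mathbb F$ be the field generated over $\mathbb C$ by $t$, the functions $e^{q(t)}$ with $q$ a polynomial, and the elliptic functions. We express the values of each generator on a cube of order $k$ through few parameters.

The number $q(t+x(B))$ is a multilinear polynomial of degree at most $\deg q$ in the indicator vector of $B$. So $e^{q(t+x(B))}$ is a product of some of $k^{O(1)}$ parameters, namely the exponentials of the coefficients. An elliptic function is rational in $\wp$ and $\wp'$. By their addition formulas, its value at $t+x(B)$ is a rational function of degree $2^{O(k)}$ in the values of $\wp,\wp'$ at $t,x_1,\dots,x_k$.

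Hence, for $\phi\in\mathbb F$, the $2^k$ values are rational functions of degree $2^{O(k)}$ in $k^{O(1)}$ parameters. The denominators are nonzero on generic cubes. For large $k$, Lemma 7 gives a multilinear identity, which holds on all cubes by continuity. Its real or imaginary part is a law.

If $\phi$ is algebraic over $\mathbb F$, the $2^k$ functions $\phi(t+x(B))$ have transcendence degree at most $k^{O(1)}$. For large $k$ this gives an algebraic law.

**Obstructions.** Suppose $\phi$ continues analytically along every path in $\mathbb C\setminus\Sigma$, where $\Sigma$ is closed and discrete, and that it has at least $r$ branches. We claim that every law has degree at least $r$ in some variable.

Choose a small generic $x$, so that the sets $\Sigma_B=\Sigma-x(B)$ are pairwise disjoint. Choose a generic $t$, so that $r$ branches have distinct values at each vertex. The map
$$\pi_1\Big(\mathbb C\setminus\bigcup_B\Sigma_B,\ t\Big)\to\prod_B\pi_1(\mathbb C\setminus\Sigma_B,\ t)$$
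is onto. Indeed, each factor is generated by loops around single punctures, and these are trivial in the other factors. Continuing the law along loops in $t$ therefore lets us choose the branch at each vertex independently. So $H$ vanishes on a product of $r$-element sets, which proves the claim.

An irrational algebraic function has at least two branches, so it has no multilinear law. The functions $\log t$, $t\log t$, $\arctan t$, $\log(1+e^t)$ and $t^\alpha$ with $\alpha\notin\mathbb Q$ have infinitely many, so they have no algebraic law.

## B Proof of Lemma 1

Fix $A$ and $\sigma$, and suppress $A$ from the notation. If $i\in A$, then $\delta_iK$ equals $K$ on the prefixes that omit $i$, and is zero on the others. Hence
$$\Lambda(\delta_iK)=K(\emptyset)+\sum_{j\in A\cap\sigma_{<i}}w_j\partial_jK-K(\sigma_{<i})=-\sum_{j\in\sigma_{<i}\setminus A}w_j\partial_jK.$$
If $i\notin A$, then $\delta_iK$ is zero on the prefixes that omit $i$, and equals $-K$ on the others. So $\Lambda(\delta_iK)$ is the sum of $-w_j\partial_jK$ over the $j\in A$ that follow $i$. In both cases $\Lambda(\delta_iK)=-\sum_{j\ne i}w_jN_{ij}\partial_jK$, which gives (a).

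For (b), let $r_i(\sigma)=(R(\sigma_{<i}+i)-R(\sigma_{<i}))/w_i$. For every prefix $P$ of $\sigma$,
$$\Delta R(A,P)=S_R(A,\sigma)+\sum_iw_i\,\delta_i(A,P)\,r_i(\sigma).$$
The value of $\Lambda$ in column $\sigma$ involves only these prefixes. Multiplying by $M$ and using (a) gives
$$\Lambda(M\Delta R)=(\Lambda M)S_R-\sum_{i\ne j}w_iw_jN_{ij}\,r_i\,\partial_jM.$$
Since $r_i$ depends only on the column and $|r_i|\le\|\Delta R\|$, the width and height are as claimed.

## C Graph Cuts and General Upper Bounds

The threshold potential $\min(y,w(A))$ is represented by one extra node, with an arc of capacity $w_i$ from each $i$ and an arc of capacity $y$ to the sink. A modular function needs $n$ arcs. A piecewise linear concave function is an affine function plus a nonnegative combination of thresholds, one for each breakpoint. Interpolating $\phi$ at all subset sums therefore gives a graph with $O(n2^n)$ arcs.

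Now let $\phi$ be a polynomial, and write it in the Bernstein basis:
$$\phi(t)=\sum_{l=0}^m b_l\binom ml t^l(1-t)^{m-l}.$$
The Bernstein coefficients of $\phi''$ in degree $m-2$ are $m(m-1)(b_{l+2}-2b_{l+1}+b_l)$. By a classical theorem of Bernstein, a polynomial that is negative on $[0,1]$ has negative Bernstein coefficients in all sufficiently high degrees. So we can fix $m$, depending only on $\phi$, for which the sequence $b_l$ is concave.

Draw $m$ independent elements, taking $i$ with probability $w_i$ and a dummy element with the remaining probability. If $L$ draws fall in $A$, then $\phi(w(A))=\mathbb E\,b_L$. This expresses $f$ as a nonnegative combination of $(n+1)^m$ concave potentials, each with at most $m$ elements and $m$ breakpoints. The resulting graph has $O(n^m)$ arcs. Together with Appendix A, this proves the upper bound for graph cuts in Theorem 1.

For the general bound on linear programs, put $C_i=(A\cap\{1,\dots,i-1\})\cup(P\setminus\{1,\dots,i\})$ and $K_i=(f(C_i+i)-f(C_i))/w_i$. Then $\Delta f=\sum_iw_i\delta_iK_i$ by telescoping. By submodularity, $-\partial_jK_i$ is nonnegative. It has at most $2^{i-1}$ distinct rows and at most $2^{n-i}$ distinct columns, so its nonnegative rank is at most $2^{n/2}$. Lemma 1 gives a linear program of size $O(n^22^{n/2})$.

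## D Proof of Lemma 4

Fix an order $k$ for which a law of the given type exists, and take such a law $H$ of least total degree. Here $k\geq1$, because $\phi$ is not constant. Some variable $y_{B_0}$ occurs in $H$. Replacing $t$ by $t+x(B_0)$, and $x_j$ by $-x_j$ for $j\in B_0$, permutes the vertices of a cube. So we may assume $B_0=\emptyset$. By minimality, $\partial H/\partial y_\emptyset$ is not a law, and therefore $V\not\equiv0$.

Expand $V$ in powers of $x$ at $x=0$. Some coefficient is a nonzero analytic function of $t$. Hence the set $Z_0=\{t\in J:V(t,\cdot)\equiv0\}$ is finite. For $\tau\in Z_0$, let $g_\tau$ be the least $m$ with $\partial_t^mV(\tau,\cdot)\not\equiv0$. Then
$$V(t,x)=\widetilde V(t,x)\prod_{\tau\in Z_0}(t-\tau)^{g_\tau},$$
where $\widetilde V$ is analytic and $\widetilde V(t,\cdot)\not\equiv0$ for every $t\in J$. Put $Z=Z_0\cup\{0\}$ and $g=\sum_\tau g_\tau$. The product has absolute value at least $\operatorname{dist}(t,Z)^g$.

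Take a cube with all vertices in $J$, and either sign. For generic $u\in\pm(0,\eta/k)^k$, we have $\widetilde V(t,x+u)\ne0$, and no vertex $t+(x+u)(B)$ with $B\ne\emptyset$ lies in $Z$. These conditions are open in $(t,x)$, and the cubes with vertices in $J$ form a compact set. So finitely many $u$ suffice, with a uniform lower bound $c$.

## E Proof of Lemma 5

Assign each $A$ to a point $\tau\in Z$ nearest to $w(A)$. The distance is at most one, since $0\in Z$. For each $\tau$, the sets with $w(A)=\tau$ form a class with $d=0$. Group the others according to $d<|w(A)-\tau|\le2d$, for $d=\frac12,\frac14,\dots$.

To count the classes, let $e_A$ be the indicator vector of $A$. Let $L_d$ be the span of the vectors $(1,e_A)$ with $|w(A)-\tau|\le2d$. If $(1,e_{A'})\in L_d$, Cramer's rule writes it as a combination of at most $n+1$ such vectors, with coefficients bounded by $(n+1)!$. Then $|w(A')-\tau|\le2d\,(n+2)!$. So, as $d$ grows, $\dim L_d$ increases at least once in every $O(n\log n)$ nonempty classes. This leaves $O(n^2\log n)$ classes.

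Fix a class and a member $A_0$. Among the vectors $0\le w'\le w$ satisfying
$$w'(A)-w'(A_0)=w(A)-w(A_0)\quad\text{for all $A$ in the class},$$
choose one that minimizes $w'(E)$. Consider the polyhedron of all nonnegative solutions of these equations whose support lies in that of $w'$. It is bounded, since otherwise we could subtract a small multiple of a recession direction from $w'$.

The equations have coefficients in $\{0,\pm1\}$ and right-hand sides bounded by $4d$. By Cramer's rule, the coordinates of every vertex are at most $4d\,n!$, and hence so are those of $w'$. Finally, set $\ell(P)=w(A_0)-w'(A_0)+w'(P)$. It agrees with $w$ on the class, and it lies in $[0,1]$ because $0\le w'\le w$.

## F Proof of Lemma 6

At a leaf,
$$\Delta R_\nu=\sum_{i\in E_\nu}w_i'\,\delta_i\,(\phi-p_\nu)[\ell_\nu(A),\ell_\nu(P)].$$
The divided difference has at most $2^k$ distinct rows and norm $O(\varepsilon)$. So we take $Y_\nu=G_\nu$ and $W_\nu=0$.

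At an internal node, fix $u$. Let the index $B=\emptyset$ stand for $\nu$, and let $B\ne\emptyset$ stand for the child $(u,B)$. As functions of $z=(z_1,\dots,z_k)$, the numbers
$$\ell_B=c_\nu+u(B)+\sum_{j\notin B}z_j$$
are the vertices of the cube $(\ell_\emptyset,u-z)$. When $z$ lies in the box $\prod_j[0,z_j(E)]$, each $\ell_B$ lies in $J_B$.

Define the polynomial $\Phi(z)=H((p_B(\ell_B))_B)$, of degree $O(D)$. Replacing every $p_B$ by $\phi$ gives the zero function near the box. So the derivatives of $\Phi$ of order at most two are $O(\varepsilon)$ on the box. Therefore $\Delta(\Phi\circ z)$ is a difference form, with coefficients
$$K_i=\frac{w_i'}{w_i}\int_0^1\frac{\partial\Phi}{\partial z_j}\big(\xi z(A)+(1-\xi)z(P)\big)\,d\xi\qquad(i\text{ in part }j).$$
Its height is $O(\varepsilon)$. Its width is $O(D^k)$, because $K_i$ is a polynomial of degree $O(D)$ in $z(A)$. Likewise, each $\Delta(p_B\circ\ell_B)$ is a difference form of width $D$ and height $O(1)$.

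Let $\Gamma(y,r)=H(y+r)-H(y)$. The law says that, on every set,
$$\Phi\circ z+\Gamma\big((p_B\circ\ell_B)_B,(R_B)_B\big)=0.$$
Subtract this identity at $P$ from the identity at $A$. In $\Gamma$, change one variable at a time from its value at $A$ to its value at $P$, starting with $r_\emptyset$. This gives
$$0=\Delta(\Phi\circ z)+\sum_BT_B\,\Delta(p_B\circ\ell_B)+V_A\,\Delta R_\emptyset+W'(\Delta R_\emptyset)^2+\sum_{B\ne\emptyset}U'_B\,\Delta R_B, \tag{9}$$
where $V_A=V(\ell_\nu(A),u-z(A))$. The two terms in $\Delta R_\emptyset$ are the Taylor expansion of $H$ in $y_\emptyset$ about its arguments at $A$. In particular, $W'=0$ when $H$ is multilinear.

The coefficients $T_B,W',U'_B$ are fixed polynomials in the values of the functions $p_{B'}\circ\ell_{B'}$ and $R_{B'}$ at $A$ and at $P$. So they have rank and norm $O(1)$. Since $\Gamma(y,0)=0$, every monomial of $T_B$ contains a value of some $R_{B'}$, and thus $\|T_B\|=O(\varepsilon)$. The first two terms of (9) therefore make up a difference form of width $O(D^k)$ and height $O(\varepsilon)$.

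For each good row $A$, choose $u(A)$ by applying Lemma 4 to the cube $(\ell_\nu(A),-z(A))$, whose vertices lie in $J_\nu$. Then $1/|V_A|=O(\Theta_\nu)$, and $A$ is good for every child $(u(A),B)$. In (9), keep the good rows with $u(A)=u$, divide each by $V_A$, and set the remaining rows to zero. Scaling rows does not increase rank or width. Summing over the finitely many $u$ and rearranging gives (6).
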